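# On finding the optimal ranked biclique in a bipartite graph: linear time at constant row density

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank $|I|(1/\gamma)^{|J|}$ of a biclique balances its rows $I$ against its columns $J$. Suppose that a biclique of maximum rank in an $[m\times n]$ adjacency matrix contains an $\alpha$-fraction of the rows. For fixed $\alpha$ and $\gamma$, Shaham, Yu and Li find it with probability at least $1/2$ in $\mathcal O(mn^{1+k})$ time, where $k=\log(1/\alpha)/\log(1/\gamma)$. We show that, for fixed $\alpha$ and fixed rational $\gamma$, a biclique of maximum rank can be found with the same probability in time *linear* in the size of the graph. We also treat bicliques with as few as $m^\sigma$ rows, $0<\sigma<1$. For an explicit function $\xi$, a second algorithm needs $\lceil m^{\xi(\sigma)}\rceil$ iterations to find, with probability at least $1/2$, any given biclique of this size whose rank cannot be raised by adding columns. For this guarantee, and fixed $\gamma$ and $\sigma$, the iteration count is optimal up to a polylogarithmic factor.

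**Keywords**—*Biclique; Subspace clustering; Monte Carlo algorithm; Linear time; Multiplicative weights*

## 1 Introduction.

Many mining tasks ask for a large group of objects with many attributes in common, such as customers who buy the same products. When the data is drawn as a bipartite graph, such a group is a biclique.

**DEFINITION 1.** *Let $G=(U\cup V,E)$ be a bipartite graph with $|U|=m\ge2$ rows and $|V|=n$ columns. A biclique is a pair $(I,J)$ with $\emptyset\ne I\subseteq U$, $J\subseteq V$ and $I\times J\subseteq E$.*

Two ways of scoring a biclique are relevant here:

1. The number of edges, $|I|\cdot|J|$. Maximizing it is NP-hard [13].
2. The *rank* $\mu(I,J)=|I|(1/\gamma)^{|J|}$, for a parameter $0<\gamma<1$. It comes from projective clustering [14].

The Biclique Subspace Clustering (BSC) algorithm of Shaham, Yu and Li [15] is a heuristic for the first score and has a guarantee for the second. Put
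$$k=\frac{\log(1/\alpha)}{\log(1/\gamma)}.$$
Their main result [15, Theorem 3.2] assumes that the optimal biclique has at least $\alpha m+|P|$ rows, where $|P|=\mathcal O(\log n)$ is the size of a random seed. For fixed $\alpha$ and $\gamma$, it states that $\mathcal O(n^k)$ iterations find this biclique with probability at least $1/2$. The run-time is $\mathcal O(mn^{1+k})$. For example, when $\alpha=0.1$ and $\gamma=0.8$, the exponent of $n$ exceeds 11.

We improve this theorem in two ways. Both concern the rank. In both, the number of rows is a hypothesis on the biclique sought, and its competitors may have any number of rows (see Remark 3).

- **Linear time.** Fix $\alpha$ and a rational $\gamma$. If some optimal biclique has at least $\alpha m$ rows, then an optimal biclique is found with probability at least $1/2$ in $\mathcal O(|E|+m+n)$ time (Theorem 3.1). The parameters no longer appear in the exponent.
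- **The exact exponent at lower densities.** Call a biclique *locally optimal* if adding columns cannot raise its rank. Any given such biclique with at least $m^\sigma$ rows is found with probability at least $1/2$ in $\lceil m^{\xi(\sigma)}\rceil$ iterations, with $\xi$ as in (3.1) (Theorem 3.2). For no $\gamma,\sigma\in(0,1)$ can this exponent be lowered (Theorem 4.1). At fixed $\alpha$ and $\gamma$, the number of iterations is $\mathcal O((\log m)^k)$, whatever the value of $n$.

Section 2 places these results among earlier ones. Section 3 contains the algorithms, their guarantees and their run-times. Section 4 constructs worst-case instances, and Section 5 discusses what remains open.

## 2 Related Work.

Earlier methods that apply to the rank fall into three groups: (i) random seeds; (ii) itemset search; and (iii) enumeration of all maximal bicliques. The first group starts with Procopiuc et al. [14], who introduced *discriminating sets*: small sets of rows that determine the columns of a cluster. It also includes [11, 12, 15]. In the second group, Yiu and Mamoulis [17] maximize the rank around a chosen point by branch-and-bound. The third group includes [16, 18], and must handle exponentially many bicliques in the worst case. We know of no published worst-case bound for our problem that improves on the one in [15].

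The analysis of random seeds uses one consequence of optimality: a column outside $J$ is adjacent to at most a $\gamma$-fraction of $I$. This is essentially the tolerance-closedness of Cheng et al. [5]. Optimality gives more. Outside $J$, the rows of $I$ form a *spread* family in the sense of [1, 10], and it is a standard observation that the members of such a family have logarithmic size. Both of our algorithms build on this fact.

Several of our tools have precedents. The first algorithm reuses the discriminating sets of [14, 15]. Its column reduction resembles the kernel for CLOSEST STRING [8], and its tables follow the Four Russians method [2]. The second algorithm uses multiplicative weights with the usual logarithmic potential [3], and was suggested by the specialist framework of Freund et al. [6]. Its limiting exponent $1/(1-\gamma)$ is the weight of a fractional cover, as in the counting bounds of [4, 7] and the join sampler of [9]. Those three works treat a pattern that is given in advance, whereas ours is unknown and may grow with the input.

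## 3 Finding Optimal Bicliques.

Subsection 3.1 describes the two algorithms, Subsection 3.2 bounds their probability of success, and Subsection 3.3 bounds their cost.

**DEFINITION 2.** *Let $X$ be the $[m\times n]$ zero-one adjacency matrix of $G$. For $J\subseteq V$, let $R(J)$ be the set of rows with a one in every column of $J$. For $P\subseteq U$, let $C(P)$ be the set of columns with a one in every row of $P$.*

Throughout, $\delta=1-\gamma$ and $L=\log_{1/\gamma}m$.

**3.1 The Algorithms.** The first algorithm is intended for fixed $\alpha\in(0,1)$. It uses the constants
$$q=\lceil4/\alpha\rceil,\qquad \kappa=\lceil\log_{1/\gamma}q\rceil,\qquad r=6\kappa,$$
and the following quantities, each at most polylogarithmic in $m$:
$$h=\Big\lceil\frac{L}{\delta\alpha}\Big\rceil,\quad s=\lceil\log_{1/\gamma}(2h)\rceil,\quad M=\lceil4\alpha^{-s}\rceil,\quad T=\lceil8\alpha^{-2}\ln(20M)\rceil .$$
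All random rows are drawn uniformly and independently.

---

**Algorithm 1**: Anchored search.

**Input:** $G$, $\alpha$, $\gamma$, and a minimum number of columns $b\ge0$.

```
 1: loop ⌈1/α⌉ times
 2:   // Anchoring phase
 3:   draw a row i0;
 4:   A ← rows with at most L zeros in the columns C({i0});
 5:   F ← columns of C({i0}) with fewer than δαm zeros in the rows A;
 6:   K ← C({i0}) \ F;
 7:   // Seeding phase
 8:   M times: draw a seed P of s rows; form the candidate F ∪ (K ∩ C(P));
 9:   // Filtering phase
10:   draw T rows; keep a candidate J if at least 3αT/4 draws lie in R(J);
11:   of these, keep those whose size is within κ of the largest;
12:   // Clustering phase
13:   choose a maximal family of kept candidates (the centers)
        in which any two differ in more than r columns;
14:   // Counting phase
15:   if there are fewer than q centers then
16:     compute |R(J)| for every kept candidate J;
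17: return (R(J), J) of largest rank among the counted J
      with |J| ≥ b and R(J) ≠ ∅, if there is one;
```

---

Each pass through the loop, called a *round*, has five stages:

- (i) Anchoring decides all but $\mathcal O(\log m)$ columns.
- (ii) Seeding produces polylogarithmically many candidates.
- (iii) Filtering discards the candidates whose rank is far from optimal.
- (iv) Clustering covers the others by a constant number of Hamming balls of constant radius.
- (v) Counting evaluates all of them exactly, in a constant number of passes over the rows.

The second algorithm is intended for bicliques with at least $m^\sigma$ rows, where $0<\sigma<1$ may depend on $m$. For $x\ge1$ and $0\le u\le1$, let
$$\ell_u(x)=x\ln x-(x-u)\ln(x-u).$$
The function $\ell_\delta$ increases strictly from $\ell_\delta(1)=\gamma\ln(1/\gamma)>0$ to infinity. We may therefore define $x>1$, and then $\xi(\sigma)$, by
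$$\sigma=\frac{\ell_\delta(1)}{\ell_\delta(x)},\qquad \xi(\sigma)=\frac{\ell_1(x)}{\ell_\delta(x)}.\tag{3.1}$$
The algorithm has two parameters, $t$ and $\lambda$, given by
$$t=\frac{\ln(1-1/x)}{\ln(1-\delta/x)},\qquad t\gamma\ln\lambda=t\ell_\delta(x)-t\ell_\delta(1)-\ell_1(x).\tag{3.2}$$
Bernoulli's inequality gives $(1-1/x)^\delta\le1-\delta/x$. Also, $u\mapsto\ell_u(x)$ is concave and vanishes at $0$, so $\ell_\delta(x)\ge\delta\ell_1(x)$. Hence
$$\xi(\sigma)\le1/\delta\le t.\tag{3.3}$$

---

**Algorithm 2**: Reweighted scan.

**Input:** $X$, $\gamma$, $\sigma$, and a number of iterations $N$.

```
 1: loop N times
 2:   J ← ∅;  w_i ← 1/m for every row i;
 3:   foreach column j ← 1, n do
 4:     a ← total weight of the rows with X_ij = 1;
 5:     with probability a^t do                   // accept j
 6:       add j to J;  w_i ← w_i X_ij / a for every row i;
 7:     otherwise                                 // reject j
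 8:       θ ← min{λ, γ(1−a)/(δa)}  (θ ← λ if a = 0);
 9:       z ← θa + 1 − a;
10:       w_i ← w_i θ^(X_ij) / z for every row i;
11:   output (R(J), J);
```

---

REMARK 1. In Algorithm 2, acceptance requires $a>0$ and rejection requires $a<1$. Thus the weights always sum to one, and they are positive exactly on $R(J)$.

REMARK 2. For integer $t$, the number $a^t$ is the probability that $t$ rows drawn from $w$ all have a one in column $j$. Algorithm 2 can therefore be read as BSC with a fresh seed for each column, drawn from a distribution that reflects the earlier decisions.

**3.2 Optimality of the Algorithms.** We first make precise which bicliques are sought. The bound $b$ plays the role of $\beta n$ in [15].

**DEFINITION 3.** *Let $b\ge0$.*

- *A biclique is **optimal** if it has maximum rank among the bicliques with at least $b$ columns.*
- *A biclique $(I,J)$ is **locally optimal** if no biclique $(I',J')$ with $J'\supseteq J$ has larger rank.*

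Every optimal biclique is locally optimal.

REMARK 3. Definition 3 of [15] also lists a minimum number of rows. However, the proof of [15, Lemma 3.1] compares the optimum with bicliques that may fall below that minimum, and the theorem fails if such competitors are excluded. To see this, let $m=n$ be large, $\alpha=\beta=1/4$, and $X_{i,j}=0$ exactly when $i=j$. Bicliques of the required size exist, but BSC always returns $I=P$, which is too small. We therefore treat the row bound as a hypothesis on the optimum, as it appears in the statement of [15, Theorem 3.2].

**LEMMA 3.1.** *A locally optimal biclique $(I,J)$ has the following properties.*

1. *$I=R(J)$.*
2. *Every column outside $J$ has at most $\gamma|I|$ ones in $I$.*
3. *Every row of $I$ has at most $\log_{1/\gamma}|I|$ ones outside $J$.*

*Proof.* If (1) fails, then $(R(J),J)$ has larger rank. If (2) fails for a column $j$, then $(R(J\cup\{j\}),J\cup\{j\})$ has larger rank. For (3), let $i\in I$. Then $C(\{i\})\supseteq J$, and comparison with the biclique $(\{i\},C(\{i\}))$ gives $\gamma^{-|C(\{i\})|}\le|I|\gamma^{-|J|}$. ■

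Property (2) is the one used in [15]. Property (3) is what removes $n$ from the number of iterations.

**THEOREM 3.1.** *Fix $\alpha\in(0,1)$ and a rational $\gamma\in(0,1)$. If some optimal biclique $(I^*,J^*)$ has $|I^*|\ge\alpha m$, then Algorithm 1 returns an optimal biclique with probability at least $1/2$. Given adjacency lists, it runs in $\mathcal O(|E|+m+n)$ time on a word RAM.*

*Proof.* The time bound is proved in Subsection 3.3. Here we show that a single round counts $J^*$ with probability at least $3\alpha/4$. All rounds then fail with probability at most $e^{-3/4}<1/2$. Once $J^*$ is counted, line 17 returns an optimal biclique.

*Anchoring.* The submatrix $A\times C(\{i_0\})$ contains at most $mL$ zeros, and each column of $K$ accounts for at least $\delta\alpha m$ of them. So $|K|\le h$ for every choice of $i_0$.

With probability at least $\alpha$ we have $i_0\in I^*$. Condition on such an $i_0$. Then $J^*\subseteq C(\{i_0\})$, and $|C(\{i_0\})\setminus J^*|\le L$ by Lemma 3.1(3). It follows that $I^*\subseteq A$. By Lemma 3.1(2), a column outside $J^*$ has at least $\delta\alpha m$ zeros in $I^*$, so it is not in $F$. Thus
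$$F\subseteq J^*\subseteq F\cup K .$$

*Seeding.* A seed lies in $I^*$ with probability at least $\alpha^s$. Given this, each column of $K\setminus J^*$ lies in $C(P)$ with probability at most $\gamma^s\le1/(2h)$. So each seed produces $J^*$ with probability at least $\alpha^s/2$. All $M$ seeds miss $J^*$ with probability at most $e^{-2}$.

*Filtering.* Fix a candidate $J$. By Hoeffding's inequality, the fraction of the $T$ draws that lie in $R(J)$ differs from $|R(J)|/m$ by more than $\alpha/4$ with probability at most $2e^{-T\alpha^2/8}\le1/(10M)$. Hence, with probability at least $1-e^{-2}-1/10>3/4$, the set $J^*$ is a candidate and all estimates are accurate to within $\alpha/4$. Assume this from now on. Then $J^*$ passes line 10, and every $J$ that passes it has $|R(J)|\ge\alpha m/2$.

Optimality implies
$$|R(J)|\le\gamma^{|J|-|J^*|}\,m\qquad\text{whenever }|J|\ge|J^*|.\tag{3.4}$$
Let $J'$ be a largest candidate that passes line 10. Then $|J'|\ge|J^*|$, and (3.4) gives $|J'|-|J^*|\le\log_{1/\gamma}(2/\alpha)\le\kappa$. So $J^*$ passes line 11, and every kept candidate has at least $|J^*|-\kappa$ columns.

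*Clustering.* Two distinct centers $J_1,J_2$ satisfy
$$|J_1\cup J_2|=\tfrac12\big(|J_1|+|J_2|+|J_1\triangle J_2|\big)>|J^*|+2\kappa .$$
By (3.4), $|R(J_1)\cap R(J_2)|=|R(J_1\cup J_2)|\le\gamma^{2\kappa}m\le m/q^2$. If there were $q$ centers, the union of their row sets would have size at least
$$q\cdot\frac{\alpha m}{2}-\binom q2\frac{m}{q^2}>2m-\frac m2>m,$$
which is impossible. The test in line 15 therefore succeeds, and $J^*$ is counted. □

The analysis of Algorithm 2 has two steps. We first bound the probability of a single rejection, and then multiply along the columns.

**LEMMA 3.2.** *We have $0<\lambda<1$. Moreover, let $0\le a<1$ and $0\le g\le\gamma$, and let $\theta,z$ be as in lines 8–9 of Algorithm 2. Then*
$$1-a^t\ \ge\ z^t(\lambda/\theta)^{tg}.$$

*Proof.* For $0<a<1$ put
$$H(a)=\Big(\frac a\gamma\Big)^{\gamma}\Big(\frac{1-a}{\delta}\Big)^{\delta},\qquad f(a)=\ln(1-a^t)-t\ln H(a).$$
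Differentiating, and using $\gamma+\delta=1$, we get
$$\frac at\,f'(a)=\frac{\delta}{1-a}-\frac1{1-a^t}.$$
So $f'(a)$ has the sign of $\delta(1-a^t)/(1-a)-1$. This expression increases with $a$, because $a^t$ is convex. It vanishes at $a_*=1-\delta/x$, because $a_*^t=1-1/x$. Hence $f$ attains its minimum at $a_*$.

We have $\ell_\delta(x)=\delta\ln x-(x-\delta)\ln a_*$ and $\ell_1(x)=\ln x-(x-1)t\ln a_*$. Therefore
$$f(a_*)=(t\delta-1)\ln x-t\gamma\ln a_*-t\ell_\delta(1)=t\ell_\delta(x)-\ell_1(x)-t\ell_\delta(1)=t\gamma\ln\lambda .$$
This proves
$$1-a^t\ge\lambda^{t\gamma}H(a)^t\qquad(0<a<1).\tag{3.5}$$
Since $H(\gamma)=1$, it follows that $\lambda<1$.

As $\theta\le\lambda$, it suffices to prove the claimed inequality for $g=\gamma$. Let $a_0=\gamma/(\gamma+\lambda\delta)$, the point at which the two terms in line 8 agree.

If $a\ge a_0$, then $\theta=\gamma(1-a)/(\delta a)$ and $z=(1-a)/\delta$. So $z\theta^{-\gamma}=H(a)$, and the claim is (3.5).

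If $a\le a_0$, then $\theta=\lambda$, and the claim reads $a^t+(1-(1-\lambda)a)^t\le1$. The left side is convex in $a$. It equals $1$ at $a=0$, and it is at most $1$ at $a_0$ by the previous case. ■

**LEMMA 3.3.** *Let $(I,J)$ be a biclique with properties (1) and (2) of Lemma 3.1, whose rows have on average $\chi$ ones outside $J$. One iteration of Algorithm 2 outputs $(I,J)$ with probability at least $(|I|/m)^t\lambda^{t\chi}$.*

*Proof.* Follow the run that accepts exactly the columns of $J$. The weights of $I$ stay positive on this run: a column of $J$ then has $a>0$, and any other column has $a<1$ by property (2). Define
$$\Phi=\frac1{|I|}\sum_{i\in I}\ln w_i,$$
and let $\Delta_j$ be the change in $\Phi$ at column $j$. Initially $\Phi=-\ln m$. At the end $\Phi\le-\ln|I|$, by concavity of the logarithm. So $\sum_j\Delta_j\le\ln(m/|I|)$.

For $j\in J$ we have $\Delta_j=-\ln a$. The column is accepted with probability $a^t=e^{-t\Delta_j}$.

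For $j\notin J$, let $g_j\le\gamma$ be the fraction of the rows of $I$ with a one in column $j$. Then $\Delta_j=g_j\ln\theta-\ln z$. By Lemma 3.2, the column is rejected with probability at least $\lambda^{tg_j}e^{-t\Delta_j}$.

Multiplying over all columns, and using $\sum_{j\notin J}g_j=\chi$, gives the bound. By property (1), the run outputs $(I,J)$. ■

**THEOREM 3.2.** *Let $\gamma,\sigma\in(0,1)$, and let $(I,J)$ be a locally optimal biclique with $|I|\ge m^\sigma$. One iteration of Algorithm 2 outputs $(I,J)$ with probability at least $m^{-\xi(\sigma)}$. Hence $N\ge m^{\xi(\sigma)}$ iterations find it with probability at least $1/2$.*

*Proof.* Lemma 3.1(3) gives $\chi\le\gamma\ln|I|/\ell_\delta(1)$. By Lemma 3.3, $\lambda<1$ and (3.2), the probability is at least
$$m^{-t}\,|I|^{\,t+t\gamma\ln\lambda/\ell_\delta(1)}=m^{-t}\,|I|^{(t\ell_\delta(x)-\ell_1(x))/\ell_\delta(1)}=m^{-t}\,|I|^{(t-\xi(\sigma))/\sigma}.$$
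The exponent of $|I|$ is nonnegative by (3.3). Substituting $|I|\ge m^\sigma$ gives $m^{-\xi(\sigma)}$. All $N$ iterations fail with probability at most $1/e$. □

**3.3 Run-time.** We begin with Algorithm 1, and so complete the proof of Theorem 3.1. Words have $\Theta(\log(m+n))$ bits, drawing a row takes constant time, and the hidden constants depend on $\alpha$ and $\gamma$. There is a constant number of rounds.

The sets $A$, $F$ and $K$ are obtained in $\mathcal O(|E|+m+n)$ time, since zeros can be counted by counting ones. Split $K$ into blocks of at most $\lceil(\log_2m)/(2r)\rceil$ columns. As $|K|\le h=\mathcal O(\log m)$, a constant number of blocks suffices. One more pass over the edges records, for each row, its pattern on each block and whether it lies in $R(F)$. A row now occupies $\mathcal O(1)$ words. So does a candidate, which we store by its intersection with $K$. Lines 8–13 then take $(\log m)^{\mathcal O(1)}$ time.

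For line 16, take each center $J_0$ and each union $W$ of at most $r$ blocks. There are $\mathcal O(1)$ such pairs. For each pair, build a table that holds, for every $Y\subseteq W$, the number of rows of $R(J_0\setminus W)$ whose ones in $W$ are exactly $Y$. The table has at most $2^r\sqrt m$ entries and is filled in $\mathcal O(m)$ time.

By maximality of the family of centers, a kept candidate $J$ differs from some center $J_0$ in at most $r$ columns. So $J\setminus W=J_0\setminus W$ for some $W$. Then $|R(J)|$ is the sum of the entries of that table with $Y\supseteq J\cap W$. All these sums together cost $\mathcal O(M\sqrt m)=\mathcal O(m)$.

Ranks are compared exactly. If two bicliques differ by more than $L$ in their number of columns, the one with more columns wins. Otherwise, as $\gamma$ is rational, the comparison involves integers of $\mathcal O(\log m)$ bits. A last pass writes out the rows of the answer. The total time is $\mathcal O(|E|+m+n)$.

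For Algorithm 2 we count operations on real numbers, including powers, and take $t$, $\lambda$ and $\xi(\sigma)$ as given. An iteration uses $\mathcal O(mn)$ operations. The randomness can be removed without changing the order of the total cost.

**COROLLARY 3.1.** *Let $\gamma,\sigma\in(0,1)$. With $\mathcal O(m^{1+\xi(\sigma)}n)$ real operations, one can deterministically compute a list of at most $m^{\xi(\sigma)}$ bicliques that contains every locally optimal biclique with at least $m^\sigma$ rows. If $m^\sigma=\alpha m$, with $\alpha,\gamma$ fixed and $m\to\infty$, then*
$$m^{\xi(\sigma)}=(1+o(1))\left(\frac{e\ln m}{\gamma\ln(1/\alpha)}\right)^{k}.$$

*Proof.* Explore the tree of accept and reject decisions, and discard every node that is reached with probability below $m^{-\xi(\sigma)}$. By Theorem 3.2, no path to a required biclique is cut. The probabilities on each level sum to at most one, so each level retains at most $m^{\xi(\sigma)}$ nodes. Expanding a node costs $\mathcal O(m)$.

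For the estimate, write $x=1+y$ and $d=\ln(\alpha m)/\ell_\delta(1)$. By (3.1),
$$d\big(\ell_\delta(1+y)-\ell_\delta(1)\big)=\ln(1/\alpha).\tag{3.6}$$
Since $\ell_\delta'(1)=\ln(1/\gamma)$, we get $y=k/d+\mathcal O(d^{-2})$. Therefore
$$\xi(\sigma)\ln m=d\,\ell_1(1+y)=dy\ln(e/y)+\mathcal O(dy^2)=k\ln(ed/k)+o(1).$$
Finally, $d/k=\ln(\alpha m)/(\gamma\ln(1/\alpha))$. □

For $\gamma=1/2$, for instance, $\xi(0.9)\approx0.58$ and $\xi(0.5)\approx1.70$. At any fixed $\sigma<1$, the iteration bound of [15] is $n^{\Theta(\log m)}$. By (3.3), ours never exceeds $\lceil m^{1/(1-\gamma)}\rceil$, even when $m^\sigma=2$.

REMARK 4. The proof in [15] also applies to bicliques that have only properties (1) and (2) of Lemma 3.1. Algorithm 2 covers these as well, since they have $\chi\le\gamma n$. Choose $x=1+y$ from (3.6) with $d=n$. If $|I|\ge\alpha m$, then Lemma 3.3 and (3.2) give a success probability of at least $\alpha^t\lambda^{t\gamma n}=e^{-n\ell_1(x)}$. For fixed $\alpha$ and $\gamma$ this is $\Omega(n^{-k})$, the same order as in [15].

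## 4 Worst-case Instances.

We now test the bounds against artificial matrices. If a random list contains each of $Q$ given bicliques with probability at least $1/2$, then its expected length is at least $Q/2$. A count of bicliques is thus a lower bound for every method that gives this guarantee and outputs one biclique per iteration.

**4.1 The Number of Iterations.** The exponent of Theorem 3.2 is attained over the whole range of parameters.

**THEOREM 4.1.** *Fix $\gamma,\sigma\in(0,1)$. For arbitrarily large $m$, some matrix with $m$ rows has at least $m^{\xi(\sigma)}/(\log m)^{\mathcal O(1)}$ locally optimal bicliques, each with at least $m^\sigma$ rows and with rank at least $1-\mathcal O(1/\log m)$ times the largest rank.*

*Proof.* Take $x$ from (3.1), and let $d$ be a large integer. Put $n=\lceil xd\rceil$ and $v=\lceil\delta d\rceil+1$. By Stirling's formula, there is a constant $c>0$ such that
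$$\binom nd\ge d^{-c}e^{d\ell_1(x)},\qquad \binom dv\Big/\binom nv\ge d^{-c}e^{d(\ell_\delta(1)-\ell_\delta(x))}.$$
Let $\omega=(c+4)/(1-\sigma)$ and $m=\lceil d^{\omega}e^{d\ell_\delta(x)}\rceil$. Then $d=\Theta(\log m)$ and $\binom nd\ge m^{\xi(\sigma)}/(\log m)^{\mathcal O(1)}$.

Draw $m$ independent rows, each with exactly $v$ zeros in uniformly random positions. For $D\subseteq V$, let $Z(D)=|R(V\setminus D)|$. This variable is binomial with mean $\nu_{|D|}$, where $\nu_u=m\binom uv/\binom nv$. It is zero if $|D|<v$. The largest rank attainable on the columns $V\setminus D$ is $Z(D)\gamma^{|D|-n}$. Our choices give
$$\nu_d\ge d^{\,4+\sigma\omega}\gamma^{-\gamma d},\qquad m^\sigma\le2d^{\,\sigma\omega}\gamma^{-\gamma d}.\tag{4.1}$$

Let $\varepsilon=1/(2d)$. Define $\bar\nu_u=(1-2\varepsilon)\gamma^{d-u}\nu_d$ for $v\le u<d$, and $\bar\nu_u=\nu_u$ for $u\ge d$. For $v<u\le d$,
$$\nu_{u-1}/\nu_u=1-v/u\le\gamma-1/d\le(1-2\varepsilon)\gamma .$$
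So $\nu_u\le\bar\nu_u$ for all $u\ge v$. Also $\bar\nu_u\ge d^4/2$, by (4.1) and $d-v\le\gamma d$.

By the Chernoff bounds, for $|D|\ge v$ the event $Z(D)>(1+\varepsilon)\bar\nu_{|D|}$ has probability at most $e^{-\varepsilon^2\bar\nu_{|D|}/3}\le e^{-d^2/24}$. For $|D|=d$, the event $Z(D)<(1-\varepsilon)\nu_d$ has probability at most $e^{-\varepsilon^2\nu_d/2}\le e^{-d^2/8}$. There are only $2^{\mathcal O(d)}$ such events, so some matrix avoids all of them. Fix that matrix.

Let $|D|=d$. Then $Z(D)\ge m^\sigma$ by (4.1). Every set $D'$ of size $u<d$ satisfies
$$Z(D')\le(1+\varepsilon)(1-2\varepsilon)\gamma^{d-u}\nu_d\le(1-\varepsilon)\gamma^{d-u}\nu_d\le\gamma^{d-u}Z(D).$$
So all $\binom nd$ bicliques $(R(V\setminus D),V\setminus D)$ with $|D|=d$ are locally optimal, and no biclique with more columns has larger rank.

Finally, let $u>d$. The ratio $\gamma\nu_u/\nu_{u-1}=\gamma/(1-v/u)$ is at most $1+\mathcal O(1/d)$, and it is at most $1$ once $u\ge d+2/\delta$. Hence $\gamma^u\nu_u\le(1+\mathcal O(1/d))\gamma^d\nu_d$ for all $u\ge d$. Together with the bounds on $Z$, this proves the claim about the largest rank. □

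At constant density, the bound is attained by exactly optimal bicliques when $\gamma=p_1/p_2$ is rational and $k$ is an integer. Index the rows by $\{1,\dots,p_2\}^n$, and put a one in column $j$ when the $j$-th coordinate is at most $p_1$. Then $|R(J)|=\gamma^{|J|}m$, so every $(R(J),J)$ has rank $m$. With $b=1$, there are $\binom nk=\Omega((\log m)^k)$ optimal bicliques with $\alpha m$ rows. This matches Corollary 3.1 up to a constant factor.

**4.2 The Cost of Reading the Input.** Let $m$ be large, and let $X$ consist of ones except for a single zero in a uniformly random position. Take $b\le n$. Since $m-1>\gamma m$, the unique optimal biclique consists of all columns and the $m-1\ge\alpha m$ rows without a zero.

An algorithm that inspects at most $Q$ entries identifies the missing row with probability at most $Q/(mn)+1/m$. Success with probability $1/2$ therefore needs $Q=\Omega(mn)$. So the run-time of Theorem 3.1 is optimal up to a constant factor when the graph is given as a matrix.

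## 5 Discussion, Conclusions and Future Work.

For fixed $\alpha$ and fixed rational $\gamma$, the $\mathcal O(mn^{1+k})$ bound of [15] for an optimal ranked biclique improves to linear time. For locally optimal bicliques with at least $m^\sigma$ rows, the worst-case number of iterations is $m^{\xi(\sigma)}$ up to a polylogarithmic factor. Both results start from the fact that an optimal biclique must outrank each of its own rows.

The results are theoretical. We have run no experiments, the constant in Theorem 3.1 grows quickly with $k$, and we claim nothing about the edge objective $|I|\cdot|J|$.

Two questions remain. First, our deterministic bound at constant density exceeds $mn$ by a factor of order $(\log m)^k$, and we do not know whether this factor can be removed. Second, Theorem 4.1 limits methods that must be able to find every locally optimal biclique. A method that is only asked for one optimal biclique with at least $m^\sigma$ rows might achieve a smaller exponent.
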